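# Minimax estimation of the proportion of MCAR values in left-censored Gaussian proteomics data, without imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Label-free proteomics data mix values missing completely at random (MCAR) with left-censored values missing not at random (MNAR). Giai Gianetto *et al.* (2020) gave an asymptotically unbiased estimator of the MCAR proportion. Their guarantee requires a cutoff above which nothing is censored, and an imputation that reproduces the upper tail of the missing values.

**Results:** We remove both requirements. We assume independent Gaussian log-intensities with unknown mean and variance, and a missing rate bounded away from 0 and 1. An estimator based on three order statistics is consistent whenever the censoring probability tends to zero at high intensities. For every nonincreasing bound on this probability, we determine the minimax risk up to constants, and the estimator attains it when tuned to the bound. If the top fraction $\varepsilon\le 1/e$ of $n$ peptides is uncensored, this risk is of order $\min\{1,\log^2(1/\varepsilon)/\sqrt{n\varepsilon}\}$. A data-driven version is $\sqrt n$-consistent when the cutoff is fixed but unknown. It is minimax for all bounds at once up to a factor of order $(\log n/\log\log n)^2$, and no estimator has a worst-case factor of smaller order.

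## 1 Introduction

The right way to impute a missing peptide intensity depends on why it is missing. Giai Gianetto *et al.* (2020) therefore base their imputation strategy on the proportion $\pi_{mcar}$ of missing values that are MCAR. They impute every missing value with an MCAR-devoted algorithm, then count the imputed and observed values above a cutoff. Their main result (Proposition 2 there) is that a ratio of these counts converges to $\pi_{mcar}$. It needs the cutoff to exceed all MNAR values, and the imputed values to have the correct distribution above the cutoff. We show below that the second condition can fail under their Assumptions 1–3, even for an ideal MCAR imputation.

Several related problems are well understood. Proteomics methods such as those of Ahlmann-Eltze and Anders (2019) and Li and Smyth (2023) fit a parametric detection curve. Mixture proportion estimation is nonparametric (Blanchard *et al.*, 2010; Scott, 2015; Garg *et al.*, 2021), but here it would require a sample of complete values. With a fixed and known cutoff, $\sqrt n$-consistency follows from the classical theory of truncated samples (Cohen, 1950; Sanathanan, 1977), which Efron (2007) also uses to estimate a null proportion. Liu *et al.* (2026) learn a Gaussian under halfspace truncation with optimal sample complexity.

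The closest minimax theory concerns realisable contamination, where the observation probability varies freely within a fixed band (Ma *et al.*, 2024; Verchand *et al.*, 2026; Ma *et al.*, 2026). It gives rates for the Gaussian mean and covariance. In our problem the band may narrow at any speed as the intensity grows, and the main target is the MCAR proportion. To our knowledge, neither its minimax rate nor the cost of adapting to the band was known.

Sec. 2 states the model. In Sec. 3, we construct the estimator and obtain the minimax rates for $\pi_{mcar}$ (Theorem 1) and for the distribution of complete values (Theorem 2). Sec. 4 gives the cost of adaptation (Theorem 3) and bounds the possible gain from replicates. All proofs are in the Supplementary Materials.

## 2 Notations and assumptions

### 2.1 Notations

We work with one sample, that is, one column of the data matrix. Its complete log-intensities $X_1,\dots,X_n$ have cdf $F$, and $n\ge16$. A value is MCAR with probability $1-q$, whatever its intensity. Otherwise it is observed with probability $d(X_i)$, and is MNAR if not observed. We call $d$ the *detection curve*. The missing rate and the MCAR proportion are

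$$\pi_{na}=1-q\,\mathbb E\,d(X),\qquad \pi_{mcar}=\frac{1-q}{\pi_{na}}. \tag{1}$$

This is the mixture model of Giai Gianetto *et al.* (2020), as checked in Sec. S1. We put $\theta=\log q$. The observed missing rate is $\hat\pi_{na}$, and $Y_{[k]}$ is the $k$-th largest observed value.

Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and survival function. The *level* of an intensity $x$ is $-\log(1-F(x))$, so that a fraction $e^{-u}$ of the peptides lies above level $u$. Define

$$Q(u)=\bar\Phi^{-1}(e^{-u}),\qquad \nu(u)=\sqrt{e^u/n}.$$

Thus $Q(u)$ is the standard Gaussian value of level $u$, and $\nu(u)$ is the order of the relative noise in a count of peptides above that level.

### 2.2 Assumptions

**Assumption 1 (Gaussian intensities).** *The peptides, with their missingness, are independent and identically distributed, and $X_i\sim\mathcal N(\mu,\sigma^2)$ with $\mu$ and $\sigma>0$ unknown.*

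**Assumption 2 (Non-degenerate missing rate).** *$\kappa\le\pi_{na}\le1-\kappa$ for a given $\kappa\in(0,1/10]$.*

An *envelope* is any nonincreasing function $\omega:[1,\infty)\to[0,\infty]$.

**Assumption 3 (Censoring envelope).** *$d(\mu+\sigma Q(u))\ge e^{-\omega(u)}$ for all $u\ge1$.*

Let $\mathcal P(\omega)$ be the set of models $(q,\mu,\sigma,d)$ satisfying Ass. 1–3. The curve $d$ need not be monotone or continuous. Giai Gianetto *et al.* (2020) assume that the most intense peptides are never censored. This corresponds to the *cutoff envelope* $\omega_\tau$, with $\tau\ge 1$, equal to $\infty$ on $[1,\tau)$ and to $0$ on $[\tau,\infty)$.

We set $L=\log(1/\kappa)$. Since $q\ge1-\pi_{na}$, we have $\theta\in[-L,0]$. Unless stated otherwise, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$.

Our strategy has three steps:

1. Where censoring is weak, the observed value of rank $k$ has level close to $\log(n/k)+\theta$.
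2. We estimate $\theta$ by the shift that aligns three such points on a Gaussian Q-Q plot. Alignment does not involve $\mu$ or $\sigma$.
3. We choose the position and spacing of the points to balance censoring bias against noise.

Giai Gianetto *et al.* (2020, Sec. 3.3) use a Q-Q line to estimate $(\mu,\sigma)$ once $\pi_{mcar}$ has been estimated. Here the straightness of the plot determines $\pi_{mcar}$ itself.

## 3 Estimating $\pi_{mcar}$ and the distribution of complete values

### 3.1 A limitation of the imputation-based approach

Let $N^{imp}(x)$ and $N^{obs}(x)$ count the imputed and observed values above $x$. The estimator in Proposition 2 of Giai Gianetto *et al.* (2020) is

$$\tilde\pi(x)=\frac{N^{imp}(x)}{\hat\pi_{na}\,(N^{imp}(x)+N^{obs}(x))}.$$

**Proposition 1.** *Suppose that Ass. 1–2 hold, $\pi_{mcar}<1$, and $d=1$ on $[x_0,\infty)$. Let $X'$ be a fully observed replicate, jointly Gaussian with $X$ with correlation in $(-1,1)$, and independent of the missingness given $X$. Impute each missing value by a fresh draw from the exact law of $X$ given $X'$. Then, for every fixed $x\ge x_0$, $\tilde\pi(x)$ converges almost surely to a limit strictly larger than $\pi_{mcar}$.*

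The proof is in Sec. S2.2. Exactness of the imputed tail is therefore an additional hypothesis. We rely instead on Gaussianity, which those authors also assume but do not use in their Proposition 2.

### 3.2 An estimator based on three order statistics

A *window* is a pair $(s,w)$ with $1\le w\le s$. For $j=1,2,3$, put

$$u_j=s+L+jw,\qquad k_j=\lceil ne^{-u_j}\rceil,$$

and write $\mathbf u=(u_1,u_2,u_3)$ and $\mathbf 1=(1,1,1)$. Define

$$D=\log\frac{Y_{[k_3]}-Y_{[k_2]}}{Y_{[k_2]}-Y_{[k_1]}},\qquad \Psi(\mathbf v)=\log\frac{Q(v_3)-Q(v_2)}{Q(v_2)-Q(v_1)}.$$

Our estimators are

$$\hat\theta_{s,w}=\arg\min_{y\in[-L,0]}|\Psi(\mathbf u+y\mathbf 1)-D|,\qquad \hat\pi_{s,w}=\min\left\{1,\frac{1-e^{\hat\theta_{s,w}}}{\max(\hat\pi_{na},\kappa)}\right\}, \tag{2}$$

with $\hat\theta_{s,w}=0$ if $D$ is undefined. The map $y\mapsto\Psi(\mathbf u+y\mathbf 1)$ is strictly increasing, so the minimiser is unique and can be found by bisection.

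Ratios of spacings such as $D$ go back to Pickands (1975), who used them to estimate a tail index. Carpentier *et al.* (2021) use extreme Gaussian quantiles to estimate location and scale under one-sided contamination.

**Proposition 2.** *For every model in $\mathcal P(\omega)$ and every window, there is a random variable $\bar\eta\ge0$ such that, almost surely,*

$$|\hat\theta_{s,w}-\theta|\le C_0\,(s/w)^2\,(\omega(s)+\bar\eta), \tag{3}$$

*and $\mathbb P(\bar\eta>y)\le6\exp\{-\kappa y^2/(3\nu(s+3w)^2)\}$ for all $y>0$. Consequently,*

$$\mathbb E|\hat\pi_{s,w}-\pi_{mcar}|\lesssim(s/w)^2\,\big(\omega(s)+\nu(s+3w)\big). \tag{4}$$

**Corollary 1 (Consistency without a cutoff).** *Take $s=w=\max\{1,(\log n)/8\}$. Under Ass. 1–2, if $d(x)\to1$ as $x\to\infty$, then $\mathbb E|\hat\pi_{s,w}-\pi_{mcar}|\to0$.*

When the window is uncensored, the estimator is also asymptotically normal.

**Proposition 3.** *Fix a window and a model in $\mathcal P(\omega)$ with $\omega(s)=0$, $0<\pi_{mcar}<1$ and $\pi_{na}>\kappa$. Let $\lambda_j=\partial_j\Psi/\sum_l\partial_l\Psi$, evaluated at $\mathbf u+\theta\mathbf 1$. Then $\sqrt n(\hat\pi_{s,w}-\pi_{mcar})$ converges in distribution to $\mathcal N(0,V)$, where*

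$$\pi_{na}^2V=q^2\Big(\sum_{j,l}\lambda_j\lambda_le^{\min(u_j,u_l)}-1\Big)-2q\,\pi_{mcar}\pi_{na}+\pi_{mcar}^2\pi_{na}(1-\pi_{na}).$$

These three statements are proved in Sec. S2.3 and S2.4.

### 3.3 The minimax rate

For $1\le s<t$, define

$$R(s,t)=\Big(\frac{t}{t-s}\Big)^2\big(\omega(s)+\nu(t)\big),\qquad r_n(\omega)=\min\Big\{1,\inf_{1\le s<t}R(s,t)\Big\}. \tag{5}$$

Here $\omega(s)$ bounds the censoring bias between levels $s$ and $t$, and $\nu(t)$ bounds the noise. The squared factor is the cost of extrapolating from these levels when $\mu$ and $\sigma$ are unknown.

**Theorem 1.** *For every $n\ge16$ and every envelope $\omega$,*

$$\inf_{\hat\pi}\ \sup_{\mathcal P(\omega)}\ \mathbb E|\hat\pi-\pi_{mcar}|\ \asymp\ r_n(\omega),$$

*where the infimum is over all estimators based on the sample. The upper bound is attained by $\hat\pi_{s,w}$ for a window depending only on $n$ and $\omega$. The lower bound still holds if $d$ is required to be nondecreasing.*

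**Corollary 2 (Explicit rates).** *(a) Let $\varepsilon=e^{-\tau}\le1/e$ be the uncensored top fraction. Uniformly in $n$ and $\tau$,*

$$r_n(\omega_\tau)\asymp\min\Big\{1,\frac{\log^2(1/\varepsilon)}{\sqrt{n\varepsilon}}\Big\}.$$

*If $\varepsilon$ depends on $n$, uniformly consistent estimation over $\mathcal P(\omega_\tau)$ is thus possible if and only if $n\varepsilon/\log^4n\to\infty$.*

*(b) For fixed $\alpha,\beta>0$, the following orders hold as $n\to\infty$, with constants depending on $\alpha$ and $\beta$.*

| Bound on the censoring probability | $\omega(u)$ | $r_n(\omega)$ |
|---|---|---|
| Power of the tail probability | $\alpha e^{-\beta u}$ | $n^{-\beta/(2\beta+1)}\log^2n$ |
| Logistic tail | $\alpha e^{-\beta\sqrt{2u}}$ | $e^{-\beta\sqrt{2\log n}}\log n$ |
| Polynomial tail | $\alpha u^{-\beta}$ | $(\log n)^{-\beta}$ |

The proofs are in Sec. S2.6 and S2.7.

### 3.4 Estimating the mean and variance of complete values

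The later steps of the imputation strategy require $F$. Writing $\hat\theta=\hat\theta_{s,w}$, the Q-Q line gives

$$\hat\sigma=\frac{Y_{[k_3]}-Y_{[k_1]}}{Q(u_3+\hat\theta)-Q(u_1+\hat\theta)},\qquad \hat\mu=Y_{[k_1]}-\hat\sigma\,Q(u_1+\hat\theta),$$

with $(\hat\mu,\hat\sigma)=(0,1)$ if $D$ is undefined. Their accuracy depends on the level at which noise overtakes censoring:

$$T_n(\omega)=\min\big\{\log n,\ \inf\{u\ge1:\omega(u)\le\nu(u)\}\big\}. \tag{6}$$

**Theorem 2.** *Write $r=r_n(\omega)$ and $T=T_n(\omega)$. There are constants $c_0,c,C>0$ such that the following holds whenever $r\le c_0$. With the window of Theorem 1, under every model in $\mathcal P(\omega)$, with probability at least $0.9$,*

$$\frac{|\hat\mu-\mu|}{\sigma}\le C\frac{r}{\sqrt T},\qquad\Big|\log\frac{\hat\sigma}{\sigma}\Big|\le C\frac rT.$$

*Conversely, any estimator of $\mu$ (respectively $\sigma$) has error at least $cr/\sqrt T$ (respectively $cr/T$) in the same loss, with probability at least $0.4$, under some model in $\mathcal P(\omega)$.*

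The proof is in Sec. S2.6. For a small constant envelope $\omega\equiv\delta\ge\sqrt{e/n}$, the rate for $\mu$ is $\delta/\sqrt{\log(n\delta^2)}$. This agrees with the rate under realisable contamination (Ma *et al.*, 2026, Theorem 1), although only the upper tail is constrained here.

## 4 Unknown envelopes and replicated samples

### 4.1 A data-driven choice of the window

We use the method of Lepski (1990), in the interval-intersection form of Goldenshluger and Nemirovski (1997). For integers $l\ge1$, put $w_l=\max\{1,(\log l)/3\}$ and $\rho_l=l^3\nu(l)$. Let $K=\lceil\log n\rceil$.

**Algorithm 1 (Adaptive estimator).**

- **Step 1:** For $l=1,\dots,K$, compute $I_l=[\hat\theta_{l,w_l}-\rho_l,\ \hat\theta_{l,w_l}+\rho_l]$.
- **Step 2:** Find the smallest $m\le K$ for which $J_m=[-L,0]\cap I_m\cap\dots\cap I_K$ is non-empty. Let $\hat\theta^*$ be the midpoint of $J_m$.
- **Step 3:** Obtain $\hat\pi^*$ from $\hat\theta^*$ as in Eq. (2).

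The set $J_K$ is never empty, and the algorithm uses only the data and $\kappa$.

**Theorem 3.** *Let $\Lambda_n=(\log n/\log\log n)^2$.*

*(a) For every envelope $\omega$ and every model in $\mathcal P(\omega)$,*

$$\mathbb E|\hat\pi^*-\pi_{mcar}|\lesssim\min\Big\{1,\inf_{s\ge1}\big(\Lambda_n\omega(s)+s^3\nu(s)\big)\Big\}\lesssim\Lambda_n\,r_n(\omega).$$

*In particular, with an unknown cutoff $\tau$, the risk is $O(\tau^3e^{\tau/2}/\sqrt n)$.*

*(b) For all sufficiently large $n$,*

$$\inf_{\hat\pi}\ \sup_\omega\ \sup_{\mathcal P(\omega)}\ \frac{\mathbb E|\hat\pi-\pi_{mcar}|}{r_n(\omega)}\ \asymp\ \Lambda_n.$$

The proof is in Sec. S2.8. The lower bound uses two envelopes, both depending on $n$. A cutoff envelope calls for a narrow window, whereas a flat envelope calls for a wide one. The best compromise has width of order $\log\log n$.

### 4.2 The possible gain from replicates

Our estimators use a single sample. Using the other samples cannot improve the minimax risk by more than a factor of order $\log^2n$.

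**Proposition 4.** *Fix any joint law for the complete values of a peptide across samples, with $X$ Gaussian. Suppose that this law is known, that peptides are independent, and that the other samples are fully observed and independent of the missingness given $X$. Then the minimax risk for $\pi_{mcar}$, over all $(q,d)$ satisfying Ass. 2–3, is at least $c\,r_n(\omega)/\log^2n$.*

The proof is in Sec. S2.9.

## 5 Conclusion

For independent Gaussian log-intensities and a non-degenerate missing rate, the MCAR proportion can be estimated consistently whenever censoring vanishes in the upper tail. No preliminary imputation or parametric MNAR model is needed. Eq. (5) gives the optimal accuracy for every censoring envelope, and Theorem 3 gives the worst-case cost of not knowing the envelope.

These results concern rates. We have not optimised the constants or tested the estimators on data, and the extrapolation factor in Eq. (5) may be large at usual proteomics sample sizes. We also do not model the removal of peptides that are missing in every replicate.

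# Supplementary Materials

## S1 Comments on the assumptions

**The model.** Eq. (1) and (2) of Giai Gianetto *et al.* (2020) give

$$qF=(1-\pi_{na})F^{obs}+\pi_{na}(1-\pi_{mcar})F^{mnar},\qquad q=1-\pi_{na}\pi_{mcar},$$

where $F^{obs}$ and $F^{mnar}$ are the cdfs of observed and MNAR values. Hence $(1-\pi_{na})F^{obs}$ has a density $d\in[0,1]$ with respect to $qF$. This is our parametrisation.

**Gaussianity.** With one sample, some restriction on $F$ is necessary, because any data distribution also arises from a pure MCAR model with $F=F^{obs}$. However, the upper bounds for $\pi_{mcar}$ use Gaussianity only through Eq. (8) below. They therefore hold, with $\omega+\omega'$ in place of $\omega$, for any continuous $F$ and any envelope $\omega'$ such that

$$|u+\log(1-F(\mu+\sigma Q(u)))|\le\omega'(u)\qquad(u\ge1).$$

## S2 Proofs

### S2.1 Two preliminary lemmas

Let $M=\bar\Phi/\phi$ be the Mills ratio. Differentiating $\bar\Phi(Q(u))=e^{-u}$ gives $Q'=M\circ Q$.

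**Lemma 1.** *For $z\ge1/3$ and $0\le k\le4$, $(-1)^kM^{(k)}(z)\asymp z^{-k-1}$. For $u,T\ge1$,*

$$Q(u)>\tfrac13,\qquad Q(u)\asymp\sqrt u,\qquad Q'(u)\asymp\frac1{\sqrt u},\qquad\Big|\frac{Q(u)}{Q(T)}-1\Big|\lesssim\frac{|u-T|}{T}.$$

*Proof.* The classical formula $M(z)=\int_0^\infty e^{-zy-y^2/2}dy$ gives

$$(-1)^kM^{(k)}(z)=z^{-k-1}\int_0^\infty v^ke^{-v-v^2/(2z^2)}dv.$$

For $z\ge1/3$, the integral lies between two positive constants. Since $\bar\Phi(1/3)>0.369>e^{-1}$, we have $Q(1)>1/3$. Thus $(Q^2)'=2Q\,M(Q)\asymp1$ on $[1,\infty)$, which gives the orders of $Q$ and $Q'$. Finally,

$$|Q(u)-Q(T)|\le\frac{|Q(u)^2-Q(T)^2|}{Q(T)}\lesssim\frac{|u-T|}{Q(T)}.\qquad\square$$

**Lemma 2.** *Let $r=r_n(\omega)$ and $T=T_n(\omega)$.*

*(i) For $1\le s<T$, we have $\omega(s)\ge\nu(T)$ and $r\,(T-s)^2/T^2\le2\omega(s)$.*

*(ii) $r\lesssim T^2\nu(T)$.*

*(iii) Some window with $s\ge T/3$ satisfies $\min\{1,(s/w)^2(\omega(s)+\nu(s+3w))\}\lesssim r$.*

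*Proof.* (i) For $s\le u<T$, Eq. (6) gives $\omega(s)\ge\omega(u)>\nu(u)$. Let $u\uparrow T$, then use $r\le R(s,T)$.

(ii) If $T=\log n$, then $r\le1=\nu(T)$. Otherwise $\omega(T+1)\le\nu(T+1)$, so $r\le R(T+1,T+2)\lesssim T^2\nu(T)$.

(iii) The case $r=1$ is trivial. Otherwise, choose $(s,t)$ with $R(s,t)\le2r$. If $s<T/3$, then (i) gives $R(T/3,2T/3)\le8\omega(s)\le16r$, and we use this pair instead. Put

$$w=\min\{s,\max\{1,(t-s)/3\}\}.$$

Then $s/w\le3t/(t-s)$ and $s+3w\le t+3$, which proves the claim. □

We also record that $e^{y/2}\ge y^2/8$ for $y\ge0$ implies

$$R(s,t)\ge\omega(s)+s^2\nu(s)/8. \tag{7}$$

### S2.2 Proof of Proposition 1

Put $\bar F=1-F$ and

$$\gamma(x)=q\,\mathbb E\big[(1-d(X))\,\mathbb P(X>x\mid X')\big].$$

This is the probability that a value is MNAR and is imputed above $x$. It is positive, because $\pi_{mcar}<1$ and the conditional Gaussian law has full support. Imputed MCAR values have cdf $F$. By the strong law of large numbers,

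$$N^{imp}(x)/n\to(1-q)\bar F(x)+\gamma(x),\qquad N^{obs}(x)/n\to q\bar F(x).$$

Therefore

$$\tilde\pi(x)\to\pi_{mcar}+\frac{q\,\gamma(x)}{\pi_{na}(\bar F(x)+\gamma(x))}>\pi_{mcar}.\qquad\square$$

### S2.3 Proofs of Proposition 2 and Corollary 1

**Reduction to uniform variables.** Let $S(x)$ be the probability that a value is observed and exceeds $x$. The function $S$ is continuous. By Ass. 3, for all $v\ge s$,

$$S(\mu+\sigma Q(v))=e^{\theta-v-b(v)},\qquad|b(v)|\le\omega(s). \tag{8}$$

Set $U_i=S(X_i)$ if $X_i$ is observed. Otherwise, draw $U_i$ uniformly on $(1-\pi_{na},1)$. The $U_i$ are then independent and uniform on $(0,1)$. Let $U_{(k)}$ be the $k$-th smallest, and define

$$\eta_j=-\log U_{(k_j)}-u_j,\qquad\bar\eta=\min\{1,\max_j|\eta_j|\}.$$

**Noise.** Let $m=ne^{-u_j}$ and $0<y\le1$. If $\eta_j>y$, a binomial count with mean $me^{-y}$ is at least $m$. If $\eta_j<-y$, a binomial count with mean $me^y$ is at most $m$. Chernoff's inequality gives

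$$\mathbb P(|\eta_j|>y)\le e^{-m(y-1+e^{-y})}+e^{-m(e^y-1-y)}\le2e^{-my^2/3}.$$

Since $m\ge\kappa/\nu(s+3w)^2$ and $\bar\eta\le1$, the tail bound for $\bar\eta$ follows.

**Levels of the order statistics.** If $\omega(s)+\bar\eta>1/4$, then (3) holds for any $C_0\ge4L$. Assume now that $\omega(s)+\bar\eta\le1/4$. Then

$$U_{(k_j)}\le e^{-s-L-3/4}<e^{\theta-s-1/4}\le S(\mu+\sigma Q(s)).$$

So $U_{(k_j)}$ belongs to an observed value of level $v_j>s$. As $S$ is nonincreasing and the $U_i$ are almost surely distinct, this value is $Y_{[k_j]}$. Eq. (8) yields

$$Y_{[k_j]}=\mu+\sigma Q(v_j),\qquad v_j=u_j+\theta+\xi_j,\qquad\xi_j=\eta_j-b(v_j). \tag{9}$$

Here $\|\boldsymbol\xi\|_\infty\le\omega(s)+\bar\eta\le1/4$. In particular $v_1<v_2<v_3$ and $D=\Psi(\mathbf v)$.

**Derivatives of $\Psi$.** Consider the convex set

$$\mathcal V=\{\mathbf u+y\mathbf 1+\mathbf e:\ y\in[-L,0],\ \|\mathbf e\|_\infty\le1/4\}.$$

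The coordinates of any $\mathbf v\in\mathcal V$ lie in $[s,(5+L)s]$, and consecutive ones differ by between $w/2$ and $3w/2$. With $z_j=Q(v_j)$, Lemma 1 gives

$$z_j\asymp\sqrt s,\qquad Q'(v_j)\asymp s^{-1/2},\qquad z_{j+1}-z_j\asymp w/\sqrt s.$$

Hence $|\partial_j\Psi|\lesssim1/w$ on $\mathcal V$. The mean value theorem for second divided differences gives a point $z^*\in[z_1,z_3]$ such that

$$\sum_j\partial_j\Psi=\frac{M(z_3)-M(z_2)}{z_3-z_2}-\frac{M(z_2)-M(z_1)}{z_2-z_1}=\frac{z_3-z_1}{2}M''(z^*)\asymp\frac{w}{s^2}. \tag{10}$$

**Inversion.** Let $\psi(y)=\Psi(\mathbf u+y\mathbf 1)$. By (10), $\psi'\asymp w/s^2$ on $[-L,0]$. The number $\psi(\hat\theta)$ is the projection of $D$ on the interval $\psi([-L,0])$, which contains $\psi(\theta)$. Thus

$$\frac w{s^2}|\hat\theta-\theta|\lesssim|\psi(\hat\theta)-\psi(\theta)|\le|D-\psi(\theta)|\lesssim\frac{\|\boldsymbol\xi\|_\infty}{w}.$$

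This proves (3). For any $\hat\theta\in[-L,0]$, the estimate $\hat\pi$ formed as in Eq. (2) satisfies

$$|\hat\pi-\pi_{mcar}|\le\kappa^{-1}\big(|\hat\theta-\theta|+|\hat\pi_{na}-\pi_{na}|\big). \tag{11}$$

Since $\mathbb E\bar\eta\lesssim\nu(s+3w)$ and $\mathbb E|\hat\pi_{na}-\pi_{na}|\le n^{-1/2}$, Eq. (4) follows.

For Corollary 1, take $\omega(u)=\sup_{v\ge u}\{-\log d(\mu+\sigma Q(v))\}$, which tends to zero. With the stated window, the right side of (4) is $O(\omega(s)+n^{-1/4})$, and $s\to\infty$. □

### S2.4 Proof of Proposition 3

Here $\boldsymbol\xi=\boldsymbol\eta=O_P(n^{-1/2})$. The condition $0<\pi_{mcar}<1$ puts $\theta$ in $(-L,0)$. With probability tending to one, $\psi(\hat\theta)=D$, and therefore

$$\hat\theta-\theta=\sum_j\lambda_j\eta_j+o_P(n^{-1/2}).$$

For fixed $p\in(0,1)$, the representation of Bahadur (1966) reads

$$U_{(\lceil np\rceil)}=p-\frac1n\sum_i(\mathbb 1\{U_i\le p\}-p)+o_P(n^{-1/2}).$$

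Thus $\eta_j$ is, up to $o_P(n^{-1/2})$, the sample mean of $Z_j=e^{u_j}\mathbb 1\{U\le e^{-u_j}\}-1$. Also, $\hat\pi_{na}$ is the sample mean of $Z_0=\mathbb 1\{U>1-\pi_{na}\}$. For $j,l\ge1$,

$$\mathrm{Cov}(Z_j,Z_l)=e^{\min(u_j,u_l)}-1,\qquad\mathrm{Cov}(Z_j,Z_0)=-\pi_{na},\qquad\mathrm{Var}(Z_0)=\pi_{na}(1-\pi_{na}).$$

Finally,

$$\pi_{na}(\hat\pi_{s,w}-\pi_{mcar})=-q(\hat\theta-\theta)-\pi_{mcar}(\hat\pi_{na}-\pi_{na})+o_P(n^{-1/2}).$$

The central limit theorem and $\sum_j\lambda_j=1$ give the result. □

### S2.5 Two models that are hard to distinguish

We use Le Cam's two-point bound (Tsybakov, 2009, Ch. 2) in the following form. Suppose that the $\chi^2$ divergence between the laws of one observation under two models is at most $1/(20n)$. The total variation distance between the samples is then at most $\frac12(e^{1/20}-1)^{1/2}<0.2$. Hence, under one of the models, any estimator of a real parameter errs by at least half the gap between its two values, with probability at least $0.4$.

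As in Hall and Welsh (1984), the two observed densities will differ only in the far tail. Let $T\ge1$, $0\le W\le T$ and $0<a\le a_0$, where $a_0$ is a small absolute constant. Put

$$\zeta=Q(T),\qquad\zeta'=Q(T+W),\qquad h(z)=a\,\frac{(z-\zeta)^2}{\zeta^2},\qquad\delta=h(\zeta').$$

By Lemma 1,

$$h(Q(u))\lesssim a\,\frac{(u-T)^2}{T^2}\quad(u\ge1),\qquad\delta\lesssim a\,\frac{W^2}{T^2}. \tag{12}$$

**Model $P_1$** has $q_1=1/2$ and complete law $\mathcal N(0,1)$. Its detection curve $d_1$ equals $e^{-h}$ below $\zeta$ and $1$ above.

**Model $P_0$** has complete law $\mathcal N(\mu_0,\sigma_0^2)$, whose density $\phi_0$ is defined together with $q_0$ by $q_0\phi_0=\frac12e^{\delta-h}\phi$. Completing the square gives

$$\sigma_0^{-2}=1+2a/\zeta^2,\qquad\mu_0=2a\sigma_0^2/\zeta, \tag{13}$$

and $q_0\le e^\delta/2\le1$ for small $a_0$. Its detection curve $d_0$ equals $e^{-\delta}$ below $\zeta$, $e^{h-\delta}$ on $[\zeta,\zeta']$, and $1$ above $\zeta'$.

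Both detection curves are nondecreasing.

**Lemma 3.** *Both models satisfy Ass. 1–2. Moreover, $\pi_{mcar}(P_1)\le1-a/8$ and $\pi_{mcar}(P_0)\ge1-2\delta$. The divergence between the laws of one observation satisfies*

$$\chi^2(P_0,P_1)\lesssim a^2(1+W)^4\,T^{-4}e^{-T-W}.$$

*Proof.* The sub-densities of observed values are $f_1=\frac12d_1\phi$ and $f_0=q_0d_0\phi_0$. They coincide below $\zeta'$. Above $\zeta'$, we have $f_1=\phi/2$ and $f_0=e^{\delta-h}\phi/2$. Both lie between $e^{-h}\phi/2$ and $\phi/2$. Since $\int h\phi=a(1+\zeta^{-2})\le10a$, both missing rates lie in $[1/2,\,1/2+5a]$. This gives Ass. 2.

In any model, $1-\pi_{mcar}=q\,\mathbb E[1-d(X)]/\pi_{na}$. Under $P_0$, this is at most $2\delta$. Under $P_1$, it is at least $(1-e^{-a})/4\ge a/8$, because $h\ge a$ on $(-\infty,0]$.

Let $H=\int(f_0-f_1)^2/f_1$. By the Cauchy–Schwarz inequality, the outcome "missing" contributes at most $H\int f_1/(1-\int f_1)\le H$ to the divergence. Hence

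$$\chi^2\le2H=\int_{\zeta'}^\infty(1-e^{\delta-h})^2\phi\le\int_{\zeta'}^\infty h^2\phi.$$

For $z\ge\zeta'$, we have $h(z)^2\le8\delta^2+8a^2\zeta^{-4}(z-\zeta')^4$. Also, by Lemma 1,

$$\int_{\zeta'}^\infty(z-\zeta')^4\phi(z)\,dz=\phi(\zeta')M^{(4)}(\zeta')\asymp(\zeta')^{-4}\,\bar\Phi(\zeta').$$

As $\bar\Phi(\zeta')=e^{-T-W}$ and $\zeta'\ge\zeta\asymp\sqrt T$, we get $\chi^2\lesssim(\delta^2+a^2T^{-4})e^{-T-W}$. Eq. (12) completes the proof. □

### S2.6 Proofs of Theorems 1 and 2

Write $r=r_n(\omega)$ and $T=T_n(\omega)$.

**Upper bound in Theorem 1.** Apply (4) with the window of Lemma 2(iii), and use that the loss is at most 1.

**Upper bounds in Theorem 2.** Use the same window, and take $c_0$ small. By Proposition 2 and Lemma 2(iii), with probability at least $0.9$,

$$(s/w)^2(\omega(s)+\bar\eta)\le C'r\le1/4.$$

On this event, (9) holds, $\|\boldsymbol\xi\|_\infty\lesssim rw^2/s^2$ and $|\hat\theta-\theta|\lesssim r$.

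Let $G(\mathbf v)=\log(Q(v_3)-Q(v_1))$. On $\mathcal V$, Lemma 1 gives

$$|\partial_jG|\lesssim\frac1w,\qquad\Big|\sum_j\partial_jG\Big|=\frac{|M(z_3)-M(z_1)|}{z_3-z_1}\lesssim\frac1s.$$

Passing through the point $\mathbf u+\theta\mathbf 1$, and using $w\le s$, we obtain

$$\Big|\log\frac{\hat\sigma}\sigma\Big|=|G(\mathbf v)-G(\mathbf u+\hat\theta\mathbf 1)|\lesssim\frac{\|\boldsymbol\xi\|_\infty}w+\frac{|\hat\theta-\theta|}s\lesssim\frac rs.$$

Next,

$$\frac{\hat\mu-\mu}{\sigma}=\big[Q(v_1)-Q(u_1+\hat\theta)\big]+\Big(1-\frac{\hat\sigma}{\sigma}\Big)Q(u_1+\hat\theta).$$

Both terms are $O(r/\sqrt s)$ by Lemma 1. Since $s\ge T/3$, the two bounds follow.

**Lower bounds.** In Sec. S2.5, take this $T$, $W=0$ and $a=c_1r$, with $c_1$ a small constant. Then $\delta=0$ and $d_0\equiv1$, so $P_0\in\mathcal P(\omega)$. For $1\le u<T$, Eq. (12) and Lemma 2(i) give $h(Q(u))\lesssim c_1\omega(u)$. For $u\ge T$, we have $d_1(Q(u))=1$. Hence $P_1\in\mathcal P(\omega)$ when $c_1$ is small.

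By Lemmas 3 and 2(ii),

$$n\chi^2\lesssim\frac{c_1^2r^2}{T^4\nu(T)^2}\lesssim c_1^2,$$

so the two-point bound applies for small $c_1$. The two values of $\pi_{mcar}$ differ by at least $a/8$, which proves Theorem 1. By (13), $\sigma_0\asymp1$, $\mu_0\asymp a/\sqrt T$ and $|\log\sigma_0|\asymp a/T$, which proves Theorem 2. □

### S2.7 Proof of Corollary 2

(a) We have $R(\tau,\tau+1)\lesssim\tau^2\nu(\tau)$, and (7) gives the matching lower bound. With $m=n\varepsilon$, the rate tends to zero exactly when $m/\log^4(n/m)\to\infty$. Considering $m\le\sqrt n$ and $m>\sqrt n$ separately shows that this is equivalent to $m/\log^4n\to\infty$.

(b) Constants may now depend on $\alpha$ and $\beta$. For large $n$, $T=T_n(\omega)$ solves $\omega(T)=\nu(T)$. Put $\ell=1$, $\sqrt T$ and $T/2$ in the three respective cases. Then $\omega(T-\ell)\lesssim\omega(T)$, so

$$R(T-\ell,T)\lesssim(T/\ell)^2\omega(T).$$

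Conversely, each envelope is log-convex with $-(\log\omega)'(T)\asymp1/\ell$. Hence $\omega(T-y)\ge\omega(T)e^{cy/\ell}$ for $0\le y\le T-1$, with some $c\in(0,1/2]$. Also $\nu(T+y)\ge\omega(T)e^{cy/\ell}$ for $y\ge0$.

Given $s<t$, put $y=\max\{T-s,\,t-T\}>0$. If $t\ge T$, then $t/(t-s)\ge T/(2y)$. If $t<T$, then $t/(t-s)\ge T/(T-s)=T/y$. In both cases,

$$R(s,t)\ge\frac{T^2}{4y^2}\,\omega(T)e^{cy/\ell}\gtrsim(T/\ell)^2\omega(T).$$

It remains to evaluate $T$. In the three cases, respectively,

$$T=\frac{\log n}{2\beta+1}+O(1),\qquad\sqrt{2T}=\sqrt{2\log n}+O(1),\qquad T\sim\log n.$$

Substituting in $(T/\ell)^2\omega(T)$ gives the table. □

### S2.8 Proof of Theorem 3

**Upper bound.** Put $A_l=(l/w_l)^2$. This sequence is nondecreasing, so $A_l\le A_K\lesssim\Lambda_n$ for $l\le K$. Let $\bar\eta_l$ be the variable of Proposition 2 for the window $(l,w_l)$, and let

$$B_l=\{C_0A_l\bar\eta_l>\rho_l/2\}.$$

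We have $\rho_l/A_l=l\,w_l^2\nu(l)$ and $\nu(l+3w_l)^2\le e^3l\,\nu(l)^2$. Hence $\mathbb P(B_l)\le6e^{-c\,l\,w_l^4}$.

Let $l^*$ be the smallest $l\le K$ with $2C_0\omega(l)\le\rho_l/A_l$, and let $l^*=K+1$ if there is none. The left side is nonincreasing and the right side is increasing, so the inequality holds for all $l^*\le l\le K$. Let $l'$ be the smallest integer at least $l^*$ such that no $B_l$ with $l'\le l\le K$ occurs.

If $l'\le K$, Eq. (3) shows that $\theta\in J_{l'}$. The set selected by the algorithm is then contained in $I_{l'}$, so $|\hat\theta^*-\theta|\le2\rho_{l'}$. If $l'=K+1$, then $\rho_{l'}\ge1$ and $|\hat\theta^*-\theta|\le L\rho_{l'}$. Moreover, $l'>l^*$ implies that $B_{l'-1}$ occurs. Therefore

$$\mathbb E|\hat\theta^*-\theta|\lesssim\rho_{l^*}+\sum_{l=1}^K\rho_{l+1}\mathbb P(B_l)\lesssim\rho_{l^*}+\frac1{\sqrt n}\sum_{l\ge1}l^3e^{l/2-c\,l\,w_l^4}\lesssim\rho_{l^*}.$$

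The series converges because $w_l\to\infty$.

Fix a real $s\ge1$. If $l^*\le s+1$, then $\rho_{l^*}\lesssim s^3\nu(s)$. Otherwise, $l=l^*-1$ lies in $[s,K]$ and violates the inequality defining $l^*$, so

$$\rho_{l^*}\lesssim\rho_l<2C_0A_l\,\omega(l)\lesssim\Lambda_n\omega(s).$$

Together with (11) and the fact that the loss is at most 1, this proves the first inequality of (a).

The second inequality is trivial if $r_n(\omega)=1$. Otherwise, any pair with $R(s,t)<1$ has $s<\log n$. By (7),

$$\Lambda_n\omega(s)+s^3\nu(s)\le(\Lambda_n+8\log n)\,R(s,t)\lesssim\Lambda_nR(s,t).$$

This proves (a), and the upper bound in (b).

**Lower bound.** In Sec. S2.5, take

$$T=\tfrac12\log n,\qquad W=5\log T,\qquad a=T^4W^{-2}n^{-1/4}.$$

For large $n$, we have $1\le W\le T$ and $a\le a_0$. Lemma 3 gives $n\chi^2\lesssim T^4e^{-W}=1/T$, which tends to zero. By (12), $\delta\lesssim T^2n^{-1/4}=o(a)$. The two values of $\pi_{mcar}$ thus differ by at least $a/16$ for large $n$. Every estimator therefore has risk $\gtrsim a$ under $P_0$ or $P_1$.

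Model $P_1$ belongs to $\mathcal P(\omega_T)$, and $r_n(\omega_T)\lesssim T^2n^{-1/4}$ by Corollary 2(a). Since $d_0\ge e^{-\delta}$ everywhere, $P_0$ belongs to the class of the constant envelope $\omega\equiv\delta$. For that envelope,

$$r_n(\omega)\le R(1,2)=4(\delta+\nu(2))\lesssim T^2n^{-1/4}.$$

For one of these two envelopes, the ratio of risk to rate is thus at least a constant times

$$\frac{a}{T^2n^{-1/4}}=\frac{T^2}{W^2}\asymp\Lambda_n.\qquad\square$$

### S2.9 Proof of Proposition 4

Let $T=T_n(\omega)$ and $a=\nu(T)/10\le1/10$. The first model has $q=1/2$, with $d=e^{-a}$ below level $T$ and $d=1$ from level $T$ on. The second has $q=e^{-a}/2$ and $d\equiv1$. Both missing rates lie in $[0.5,0.55]$, and both models satisfy Ass. 3 by Lemma 2(i). As in Lemma 3, their MCAR proportions differ by at least $a/8$.

Reveal all complete values, along with the indicator of being observed. This can only make estimation easier. The complete values have the same law in both models. Given them, the law of the indicator differs only above level $T$, where its success probabilities are $1/2$ and $e^{-a}/2$. The divergence for one peptide is therefore

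$$e^{-T}(1-e^{-a})^2\le\frac1{100n}.$$

The two-point bound gives a risk $\gtrsim\nu(T)$. By Lemma 2(ii) and $T\le\log n$, this is $\gtrsim r_n(\omega)/\log^2n$. □
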